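# Minimax Mistake Bounds for Online Multi-class Multi-kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining many kernels is a standard way to build multiclass classifiers, and online algorithms can do so with guarantees on arbitrary sequences. With $F$ kernels, the OM-2 algorithm makes $L+O(D^2\ln F+D\sqrt{L\ln F})$ mistakes against a competitor with hinge loss $L$ and $(2,1)$ group norm $D$. We determine the optimal bound. For $K\ge3$ classes and $D\ge40$, the minimax expected number of mistakes is

$$\Big(1-\frac1K\Big)L+\Theta\left(D^2\ln\Big(e+\frac F{D^2}\Big)+D\sqrt{L\Big(1+\frac1K\ln\Big(e+\frac F{D^2+L}\Big)\Big)}\right),$$

with absolute constants. The logarithm under the square root is thus divided by the number of classes, and it disappears once the loss exceeds the number of kernels. We obtain the corresponding rates for every $(2,p)$ norm with $1\le p\le2$, for two classes, and for deterministic learners. The upper bounds require no knowledge of $p$, $D$ or $L$, and the algorithm has a randomized polynomial-time implementation.

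## 1. Introduction

Recognition problems often come with many classes and many descriptors, each with its own kernel. Multi Kernel Learning (MKL) lets the data decide how to weight these kernels. When examples arrive one at a time, the natural question is how many mistakes this freedom costs.

Luo, Orabona, Fornoni, Caputo and Cesa-Bianchi [1] answered with OM-2, a group-norm relative of the $p$-norm Perceptron [2]. Their main theorem bounds its mistakes by $L+C_0+\sqrt{LC_0}$, less a credit for updates on correctly classified rounds. Here $L$ is the hinge loss of any competitor $u$, and $C_0=2qD^2$ with $D=F^{1/q}\|u\|_{2,p}$. For the $(2,1)$ norm they obtain $C_0=4eD^2\ln F$. The same dependence on $F$ arises in general mirror descent analyses [3, 4]. Aggregating one learner per kernel [5] competes only with the best single kernel.

Randomized prediction helps. For one kernel, van der Hoeven [6] proved an expected mistake bound of $L+O(KD^2)$. Van der Hoeven, Fusco and Cesa-Bianchi [7] extended it to general norms, using a decoding whose error probability is at most $1-1/K$ times the surrogate loss. With group-norm mirror descent, their approach gives $L+O(KD^2\ln F)$. Sakaue et al. [8] removed the factor $K$ for the logistic loss, which is a different benchmark. The hinge-loss bounds above for kernel combinations all pay for the kernels by multiplying $D^2$ by $\ln F$ throughout.

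Finer dependences are known in other problems. In Rademacher bounds for MKL, $\ln F$ multiplies only a weak variance [9]. The logarithm of the dimension can be reduced in online square-loss regression on $\ell_1$ balls [10], and in discrepancy theory [11].

In this paper we find the minimax mistake bound for online multiclass MKL. The coefficient of $L$ is exact, and the remainder is determined up to absolute constants, jointly in $K,F,p,D$ and $L$. The main new ingredient is a way of splitting each example among learners that work at different scales. A learner that cannot absorb the whole example makes enough extra progress to pay for the next one. The improvement is in the order of the bound: our absolute constants are not optimized, and our running time is much larger than that of OM-2.

Section 2 fixes the setting. Section 3 presents the algorithm and its guarantee, Section 4 gives the matching lower bounds, and Section 5 concludes.

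## 2. Preliminaries

The letter $c$ denotes positive absolute constants whose value may change between occurrences.

**Multi-class classification.** There are $K\ge2$ labels and $F$ feature maps $\psi^j$ with $\|\psi^j(x)\|_2\le1$, as in [1]. A weight vector is $w=(w^1,\dots,w^F)$, where $w^j=(w^j_1,\dots,w^j_K)$. Its score vector $s(w,x)\in\mathbb R^K$ has entries $s_y(w,x)=\sum_jw^j_y\cdot\psi^j(x)$. For $g\in\mathbb R^K$, let $g\otimes x$ have blocks $g_y\psi^j(x)$, so that $w\cdot(g\otimes x)=g\cdot s(w,x)$.

**Loss function.** The multiclass hinge loss is

$$\ell(w,x,y)=\max_{y'\ne y}\big(1-s_y(w,x)+s_{y'}(w,x)\big)_+=\max_{g\in\mathcal G_y}\big(g_y-g\cdot s(w,x)\big),\tag{1}$$

where $\mathcal G_y$ is the convex hull of $0$ and the vectors $e_y-e_{y'}$.

**Convex analysis.** We write $\Phi^*$ for the Fenchel conjugate of $\Phi$. We use Prékopa's theorem [12], which states that marginals of log-concave functions are log-concave. We also use Hoeffding's lemma: $\ln\mathbb Ee^{X}\le\mathbb EX+d^2/8$ if $X$ lies in an interval of length $d$.

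### 2.1. Multi Kernel Learning

Let $p\in[1,2]$ and $1/p+1/q=1$, with $q=\infty$ for $p=1$. We measure competitors by the normalized group norm

$$|u|_p=F^{1/q}\|u\|_{2,p}=F^{1/q}\Big(\sum_j\|u^j\|_2^p\Big)^{1/p}.$$

The price of the kernels is expressed through

$$\Lambda(z)=\min\{q,\ \ln(e+F/z)\},\qquad z>0.$$

This function is nonincreasing, is at least $1$, and satisfies

$$\Lambda(z/r)\le\Lambda(z)+\ln r\qquad(r\ge1).\tag{2}$$

### 2.2. Online Learning

In round $t$ the learner sees $x_t$, predicts a label, and then sees $y_t$. We write $M$ for the number of mistakes. Expectations of $M$ refer to the learner's randomization.

Our algorithm predicts through *charge vectors*. Let $n=K$ for randomized prediction and $n=2$ for deterministic prediction. Put $\kappa=1-1/n$ and

$$\mathcal Q=\Big\{v\in[0,2]^K:\ \kappa\sum_{y\in S}v_y\ge|S|-1\text{ for all label sets }S\text{ with }|S|\le n\Big\}.$$

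Subset inequalities of this kind also underlie the adversarial zero-one loss [13]. The set $\mathcal Q$ is closed and convex, and contains the all-ones vector $\mathbf 1$. Given $v\in\mathcal Q$, we predict as follows.

- *Randomized rule.* Draw from a distribution giving each $y$ probability at least $(1-\kappa v_y)_+$. One exists, by the constraint for $S=\{y:\kappa v_y<1\}$. The error probability is at most $\kappa v_{y_t}$.
- *Deterministic rule.* Predict a label minimizing $v_y$. Any two charges sum to at least $2$, so a mistake implies $v_{y_t}\ge1$.

It therefore suffices to bound the total charge of the true labels.

## 3. Algorithm

We call the algorithm LOM, for Layered Online Multi-kernel learning. It aggregates a family of experts, each of which is a stack of layers.

**Layers.** A layer has a radius $D\ge2$, a rate $a>0$ and a temperature $\tau>0$. It also has a history $H$, a nonnegative combination of past losses, which is initially $0$. Set

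$$b=\min\{1/8,\ na\},\qquad k=\min\{F,\ \lceil D^2/(a\tau)\rceil\}.$$

Fix a partition of the kernels into $k$ nonempty groups of size at most $\lceil F/k\rceil$. Let $\mathcal B$ be the simplex of probability vectors $\beta\in\mathbb R^F$ that are constant on each group, and let $d\beta$ be the uniform probability measure on it. With $N(\theta^j)=\sqrt{(D/a)^2+\|\theta^j\|_2^2}-D/a$, define

$$\Phi_\beta(\theta)=\frac{D^2}b\ln\sum_j\beta_j\exp\Big(\frac bDN(\theta^j)\Big),$$

$$V_H(\beta)=\min_w\{H(w)+\Phi_\beta^*(w)\},\qquad\Psi(H)=-\tau\ln\int_{\mathcal B}e^{-V_H(\beta)/\tau}d\beta.$$

We measure progress by the growth of $\Psi$, in the spirit of the primal-dual method [14]. The integral over a simplex is borrowed from universal portfolios [15, 16].

**Experts.** There is one expert for each $(D,\gamma)\in\{2,4,8,\dots\}^2$. It outputs charge vectors $v_t$ and keeps $W_t=1+\sum_{i<t}v_{i,y_i}$. For $t\le D\gamma$ it sleeps and outputs $\mathbf 1$. Afterwards it uses a self-confident rate [17]: $a_t$ is the largest power of two not exceeding $\min\{1/32,\ D\gamma/\sqrt{W_t}\}$.

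If $n=2$, let $a_*=0$. Otherwise let $a_*$ be the largest power of two not exceeding $1/(12K^2)$. Put $A=10^6K^5$. The expert keeps the following layers, all of radius $D$:

- a *main layer*, with rate $a=\max\{a_t,a_*\}$ and temperature $1/a$;
- for each power of two $a\in[a_t,a_*)$, an *auxiliary layer*, with rate $a$ and temperature $A^2Ka$.

When $a_t$ decreases, existing layers keep their histories. Indexing the layers by $i$, the expert computes for every label $y$

$$\Delta_{t,y}=\max_{\eta_i\ge0,\ \sum_i\eta_i=1}\ \sum_i\Big[\Psi_i\big(H_i+\eta_i\ell(\cdot,x_t,y)\big)-\Psi_i(H_i)\Big],\tag{3}$$

$$v_{t,y}=\min\{2,\ \Delta_{t,y}/(1-16a_t)\}.\tag{4}$$

**Algorithm 1** LOM

1. **Input:** $n=K$ (randomized) or $n=2$ (deterministic). Set $\hat W_1=1$.
2. For $t=1,2,\dots$, repeat steps 3–7.
3. Get $x_t$ and each expert's charge vector $v_t$.
4. Average these into $\hat v_t$, giving expert $(D,\gamma)$ weight proportional to $(D\gamma)^{-1}\exp\big(-W_t/\sqrt{\hat W_t}\big)$.
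5. Predict from $\hat v_t$ as in Section 2.2.
6. Get $y_t$ and set $\hat W_{t+1}=\hat W_t+\hat v_{t,y_t}$.
7. Each awake expert takes a maximizer of (3) for $y=y_t$ and adds $\eta_i\ell(\cdot,x_t,y_t)$ to each $H_i$.

**Theorem 1.** *Let $(x_1,y_1),\dots,(x_T,y_T)$ be any sequence. For any $p\in[1,2]$, any $u$, any $D\ge\max\{1,|u|_p\}$ and any $L\ge\sum_t\ell(u,x_t,y_t)$, put*

$$C=D^2\Lambda(D^2),\qquad C'=D^2\Big(1+\frac{\Lambda(D^2+L)}K\Big).$$

*(a) For $K\ge3$, randomized LOM satisfies*

$$\mathbb EM\le\Big(1-\frac1K\Big)L+c\big(C+\sqrt{LC'}\big).$$

*(b) For $K=2$, randomized LOM satisfies $\mathbb EM\le L/2+c(C+\sqrt{LC})$.*

*(c) For every $K$, deterministic LOM satisfies $M\le L+c(C+\sqrt{LC})$.*

*Proof.* See Appendix A. □

Up to a constant, neither $C$ nor $C'$ exceeds the quantity $C_0$ of [1], and both can be smaller by an unbounded factor. Take $p=1$ and $K\ge3$. If either $L\ge F$ or $K\ge\ln F$, then $C'\le3D^2$, so the square-root term has the same order as for a single kernel. If $D^2\ge F$, all three bounds are independent of $F$.

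The negative term in the bound of [1] does not change this worst-case comparison. It vanishes whenever OM-2 errs in every round, as it does on the sequences constructed for Theorem 2.

Theorem 1 also replaces the product $K\ln F$ given by the approach of [7] with a sum.

**Corollary 1.** *In the setting of Theorem 1, randomized LOM satisfies*

$$\mathbb EM\le L+cD^2\big(K+\Lambda(D^2)\big).$$

*Proof.* For $K\ge3$, use $c\sqrt{LC'}\le L/K+c^2KC'/4$. For $K=2$, use the same inequality with $C$ in place of $C'$. □

### 3.1. Implementation

If $H=\sum_i\eta_i\ell(\cdot,x_i,y_i)$, then (1) and the minimax theorem give

$$V_H(\beta)=\max_{g_i\in\mathcal G_{y_i}}\Big\{\sum_i\eta_ig_{i,y_i}-\Phi_\beta\Big(\sum_i\eta_i\,g_i\otimes x_i\Big)\Big\}.\tag{5}$$

This is a concave program that involves the instances only through kernel values.

Since $\Phi_\beta(\theta)$ is concave in $\beta$, the conjugate $\Phi^*_\beta(w)$ is jointly convex in $(w,\beta)$. Hence $V_H$ is convex, and the integrand defining $\Psi$ is log-concave. As in [16], this allows integration by random walks.

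**Proposition 1.** *LOM has a randomized implementation that uses $\mathrm{poly}(t,K,F)$ arithmetic operations and kernel evaluations in round $t$, and satisfies the bounds of Theorem 1 in expectation.*

The strictly deterministic guarantee in part (c) refers to exact integrals.

## 4. Lower Bounds

Let instances be tuples $x=(x^1,\dots,x^F)$ of vectors in the unit ball of $\ell_2$, with $\psi^j(x)=x^j$.

**Theorem 2.** *Fix $K\ge2$, $F\ge1$, $p\in[1,2]$, $D\ge40$ and $L\ge0$. For every learner, even one that knows these parameters, there are a sequence and a competitor $u$, with $|u|_p\le D$ and total loss at most $L$, such that:*

*(a) $\mathbb EM\ge(1-1/K)L+c(C+\sqrt{LC'})$ if $K\ge3$;*

*(b) $\mathbb EM\ge L/2+c(C+\sqrt{LC})$ if $K=2$;*

*(c) $M\ge L+c(C+\sqrt{LC})$ if the learner is deterministic.*

*Proof.* See Appendix A. □

Every part of Theorem 1 is therefore optimal. So is Corollary 1: apply Theorem 2 once with $L=0$, and once with $L$ a small constant multiple of $K^2D^2$.

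The theorems also separate two classes from three. Let $p=1$, $D=40$ and $L=F$. The optimal excess over the linear term has order $\sqrt{F\ln F}$ for binary problems and for deterministic learners. It has order $\sqrt F$ for randomized learners with at least three classes.

## 5. Conclusion

We have determined the minimax mistake bound of online multiclass MKL, with the exact coefficient of the loss and the optimal order of the remainder. With randomization and at least three classes, the price of the kernels in the square-root term decreases with both the number of classes and the loss. It remains open whether these rates can be reached with updates as cheap as those of OM-2.

## A. Appendix

By (5), when analyzing a given sequence we may replace each feature space by the finite-dimensional span of the data. Projecting $u$ onto these spans preserves its scores and does not increase $|u|_p$.

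We have $0\le\Phi_\beta(\theta)\le D\max_j\|\theta^j\|_2$. Hence $\Phi_\beta^*\ge0$, $\Phi_\beta^*(0)=0$, and $\Phi_\beta^*(w)=\infty$ unless $\|w\|_{2,1}\le D$. In particular, the minimum defining $V_H$ is attained, and $\Psi(0)=0$.

### A.1. The potential of a layer

**Lemma 1.** *If $|u|_p\le D$, then*

$$\Psi(H)\le H(u)+\frac{2D^2}a+\frac{2D^2}b\,\Lambda\Big(\frac{D^2}{a\tau}\Big).$$

*Proof.* Since $\|u\|_{2,1}\le|u|_p\le D$, the numbers $\rho_j=\|u^j\|_2/D+(1-\|u\|_{2,1}/D)/F$ form a probability vector. By the Gibbs variational inequality and $N(\theta^j)\ge\|\theta^j\|_2-D/a$,

$$\Phi_\beta(\theta)\ge D\sum_j\rho_jN(\theta^j)-\frac{D^2}b\mathrm{KL}(\rho\|\beta)\ge u\cdot\theta-\frac{D^2}a-\frac{D^2}b\mathrm{KL}(\rho\|\beta).$$

Thus $\Phi^*_\beta(u)\le D^2/a+(D^2/b)\mathrm{KL}(\rho\|\beta)$.

Let $\beta^\circ\in\mathcal B$ be obtained by averaging $\rho$ within each group. Then $\mathrm{KL}(\rho\|\beta^\circ)\le\ln\lceil F/k\rceil$. The chain rule, Jensen's inequality and the triangle inequality also give, for $p>1$,

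$$\mathrm{KL}(\rho\|\beta^\circ)\le\mathrm{KL}(\rho\|\text{uniform})\le q\ln\big(F^{1/q}\|\rho\|_p\big)\le q\ln2.$$

Hence $\mathrm{KL}(\rho\|\beta^\circ)\le\Lambda(D^2/(a\tau))$.

On the set $(\beta^\circ+\mathcal B)/2$, which has measure $2^{1-k}$, the divergence is larger by at most $\ln2$. Restrict the integral to this set, and use $\tau(k-1)\le D^2/a$ and $\Lambda\ge1$. □

For the next three lemmas, fix a layer, its history $H$ and an instance $x$. Let $w_\beta$ attain $V_H(\beta)$ and put $s_\beta=s(w_\beta,x)$. Define $\varepsilon_\beta(g)\ge0$ by

$$\min_w\{H(w)-g\cdot s(w,x)+\Phi^*_\beta(w)\}=V_H(\beta)-g\cdot s_\beta-\varepsilon_\beta(g).\tag{6}$$

For a label set $S$ of size $h\ge2$ and $y\in S$, let

$$g^{S,y}=\frac h{h-1}\Big(e_y-\frac{\mathbf 1_S}h\Big)\in\mathcal G_y.$$

These vectors sum to zero over $y\in S$. Each has $y$-th entry $1$ and squared norm at most $2$.

The second bound below separates strong and weak variance, as [9] does in the batch setting. It is the source of the factor $1/K$ in $C'$.

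**Lemma 2.** *We have $\varepsilon_\beta(g)\le(a+b)\|g\|_2^2/2$ for all $g$. Moreover, for $\eta\in[0,1]$,*

$$\frac1h\sum_{y\in S}\varepsilon_\beta(\eta g^{S,y})\le a+\frac{4b}h.$$

*Proof.* By optimality there is $\theta$ with $-\theta\in\partial H(w_\beta)$ and $w_\beta=\nabla\Phi_\beta(\theta)$. Bounding $H$ below by the corresponding tangent in (6) gives

$$\varepsilon_\beta(g)\le\Phi_\beta(\theta+g\otimes x)-\Phi_\beta(\theta)-g\cdot s_\beta.$$

Define $\zeta_j\in\mathbb R^K$ by $g\cdot\zeta_j=\nabla N(\theta^j)\cdot(g\otimes x)^j$, so that $\|\zeta_j\|_2\le1$. Concavity of the square root gives

$$N\big(\theta^j+(g\otimes x)^j\big)\le N(\theta^j)+g\cdot\zeta_j+\frac a{2D}\|g\|_2^2.$$

Let $\omega$ be the probability vector with $\omega_j\propto\beta_je^{bN(\theta^j)/D}$. Then $s_\beta=D\sum_j\omega_j\zeta_j$, and

$$\varepsilon_\beta(g)\le\frac a2\|g\|_2^2+\frac{D^2}b\Big[\ln\sum_j\omega_je^{b\,g\cdot\zeta_j/D}-\frac bD\sum_j\omega_j\,g\cdot\zeta_j\Big].$$

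Hoeffding's lemma proves the first claim.

If $\|g\|_2^2\le2$, the exponents lie in $[-1,1]$, where $e^z\le1+z+z^2$. Therefore $\varepsilon_\beta(g)\le a+b\sum_j\omega_j(g\cdot\zeta_j)^2$. The second claim follows from

$$\frac1h\sum_{y\in S}(g^{S,y}\cdot\zeta_j)^2\le\frac h{(h-1)^2}\|\zeta_j\|_2^2\le\frac4h.\qquad\square$$

By Lemma 2, $-s_\beta$ is the gradient at $g=0$ of the left side of (6). Thus $s_\beta$ and $\varepsilon_\beta$ are measurable in $\beta$.

Let $\mu$ be the probability measure on $\mathcal B$ with density proportional to $e^{-V_H/\tau}$. Write

$$\delta_y(\beta,\eta)=V_{H+\eta\ell(\cdot,x,y)}(\beta)-V_H(\beta)\ge0,$$

$$\Delta_y(\eta)=\Psi\big(H+\eta\ell(\cdot,x,y)\big)-\Psi(H)=-\tau\ln\mathbb E_\mu e^{-\delta_y(\beta,\eta)/\tau}.$$

Both are concave in $\eta$ and vanish at $\eta=0$. By (1) and (6), every $g\in\mathcal G_y$ with $g_y=1$ satisfies

$$\delta_y(\beta,\eta)\ge\eta-\eta\,g\cdot s_\beta-\varepsilon_\beta(\eta g).\tag{7}$$

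**Lemma 3.** *For a main layer and $2\le h=|S|\le n$,*

$$\frac1h\sum_{y\in S}\Delta_y(1)\ge1-6a-\frac12\Big(\frac1h-\frac1n\Big).$$

*Proof.* We claim that, for every $\beta$,

$$\sum_{y\in S}\min\{2,\delta_y(\beta,1)\}\ge h(1-a)-4b.$$

Let $S'=\{y\in S:\delta_y(\beta,1)<2\}$. If $|S'|\le1$, the sum is at least $2(h-1)\ge h$. Otherwise, sum (7) over $y\in S'$ with $g=g^{S',y}$ and apply Lemma 2. Each remaining label contributes $2$, which proves the claim.

Hoeffding's lemma and $\tau=1/a$ give $\Delta_y(1)\ge\mathbb E_\mu\min\{2,\delta_y(\beta,1)\}-a/2$. Finally,

$$\frac{4b}h=\frac{4b}n+4b\Big(\frac1h-\frac1n\Big)\le4a+\frac12\Big(\frac1h-\frac1n\Big).\qquad\square$$

The next lemma is the central step, and it uses the presence of a third class.

**Lemma 4.** *For an auxiliary layer there is a capacity $\bar\eta\in(0,1]$ such that*

$$\frac1K\sum_y\Delta_y(\eta)\ge\eta-8a\qquad\text{for all }\eta\in[0,\bar\eta].$$

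*If $\bar\eta<1$, then moreover*

$$\frac1K\sum_y\Delta_y(\bar\eta)\ge\bar\eta+16a.$$

*Proof.* Here $n=K\ge3$ and $b=Ka$. Put $\sigma=Ab$, so that $\tau=A\sigma$ and $\sigma^2=b\tau$. Let $R=\max_ys_{\beta,y}-\min_ys_{\beta,y}$. Let $m$ be the least number $m\ge\sigma$ with $\mu(R\le m)\ge3/4$, and set $\bar\eta=\sigma/m$.

*Step 1: $R/m$ has an exponential tail.* Fix $g=e_y-e_{y'}$ with $y\ne y'$, and define

$$U(\beta,z)=\inf\{H(w)+\Phi^*_\beta(w):g\cdot s(w,x)\ge z\}.$$

This function is jointly convex. By Prékopa's theorem,

$$f(z)=\mathbb E_\mu e^{-(U(\beta,z)-V_H(\beta))/\tau}=\frac{\int e^{-U(\beta,z)/\tau}d\beta}{\int e^{-V_H(\beta)/\tau}d\beta}$$

is log-concave.

If $g\cdot s_\beta\ge z$, then $U=V_H$. For every $\lambda\ge0$, equation (6) and Lemma 2 give $U\ge V_H+\lambda(z-g\cdot s_\beta)-2b\lambda^2$. Optimizing over $\lambda$, we obtain

$$\mu(g\cdot s_\beta\ge z)\le f(z)\le\mathbb E_\mu\exp\Big(-\frac{(z-g\cdot s_\beta)_+^2}{8\sigma^2}\Big).$$

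Hence $f(-m)\ge3/4$ and $f(5m)\le\frac14+\frac34e^{-2}<\frac38$. Log-concavity then gives $f(rm)\le\frac38\,2^{-(r-5)/6}\le2^{-r/6}$ for $r\ge5$.

A union bound over $(y,y')$ yields $\mu(R\ge rm)\le K^2e^{-r/9}$, which also holds trivially for $0\le r\le5$. With $Y=R/m$, integration gives

$$\mathbb E_\mu e^{Y/18}\le2K^2.\tag{8}$$

*Step 2: unequal scores create a surplus.* Let $\tilde g^y=e_y-e_{y'}$, where $y'$ is the highest-scoring label other than $y$. Writing the entries of $s_\beta$ as $s_{(1)}\ge\dots\ge s_{(K)}$, and using $K\ge3$, we have

$$\sum_y\tilde g^y\cdot s_\beta=-\sum_{i\ge3}\big(s_{(1)}-s_{(i)}\big)\le-R.$$

Fix $\eta\le\bar\eta$ and put $Z=\eta R\le\sigma Y$. Take (7) for $g^{S,y}$, where $S$ is the set of all labels, with weight $1-1/K$. Add (7) for $\tilde g^y$ with weight $1/K$. This gives $\delta_y(\beta,\eta)\ge\eta-X_y$, where by Lemma 2

$$|X_y|\le Z+2b,\qquad\frac1K\sum_yX_y\le-\frac Z{K^2}+a+\frac{4b}K+\frac{2b}K=-\frac Z{K^2}+7a.$$

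*Step 3: the surplus pays for mixing.* The inequalities $\ln z\le z-1$ and $e^z\le1+z+z^2e^{|z|}/2$ give

$$\Delta_y(\eta)\ge\eta-\mathbb E_\mu X_y-\mathbb E_\mu\frac{X_y^2e^{|X_y|/\tau}}{2\tau}.$$

Using $e^{2b/\tau}\le2$ and then the AM–GM inequality,

$$\frac{X_y^2e^{|X_y|/\tau}}{2\tau}\le\frac{2Z^2+8b^2}\tau e^{Z/\tau}\le\frac Z{2K^2}+\frac{2K^2Z^3e^{2Z/\tau}}{\tau^2}+\frac{8b^2}\tau e^{Z/\tau}.$$

We have $2Z/\tau\le Y/36$ and $Y^3\le40^3e^{Y/36}$. By (8), the last two terms have total expectation at most

$$\frac{4\cdot40^3K^4b}A+\frac{16K^2b}{A^2}\le a.$$

Consequently,

$$\frac1K\sum_y\Delta_y(\eta)\ge\eta+\frac{\eta\,\mathbb E_\mu R}{2K^2}-8a,$$

which proves the first claim.

If $\bar\eta<1$, then $m>\sigma$, and minimality of $m$ gives $\mu(R\ge m)\ge1/4$. Hence $\bar\eta\,\mathbb E_\mu R\ge\sigma/4$. The second claim follows because $\sigma/(8K^2)\ge24a$. □

### A.2. Proof of Theorem 1

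**Lemma 5.** *Every expert outputs vectors in $\mathcal Q$.*

*Proof.* Consider an awake expert and a set $S$ with $2\le h=|S|\le n$. Put

$$\lambda_h=\frac{1-1/h}\kappa,\qquad\text{so that}\qquad\frac12\le\lambda_h\le1-\Big(\frac1h-\frac1n\Big).$$

We first show that

$$\frac1h\sum_{y\in S}\Delta_{t,y}\ge\lambda_h-8a_t.\tag{9}$$

If there are no auxiliary layers, this follows from Lemma 3.

If there are auxiliary layers and $h<K$, put all the weight in (3) on the main layer. Lemma 3 gives at least $\lambda_h$, because $\frac12(1/h-1/K)\ge1/(2K^2)\ge6a_*$.

It remains to treat $h=K$ with auxiliary layers present, where $\lambda_h=1$. Visit the layers in order of increasing rate, filling each to its capacity until the weights sum to one. The main layer comes last and has capacity one. By Lemma 3 and concavity, it also satisfies the first inequality of Lemma 4.

Let $a$ be the rate of the last layer that receives positive weight. Its average gain falls short of its weight by at most $8a$. If $a=a_t$, this proves (9). Otherwise, every earlier layer is full and has capacity below one, so its average gain exceeds its weight. The excess of the layer of rate $a/2$ is at least $8a$, which covers the shortfall. This proves (9).

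Since $\lambda_h-8a_t\ge(1-16a_t)\lambda_h$, the nonnegative vector $(\Delta_{t,y})_y/(1-16a_t)$ satisfies all the subset inequalities. Truncation at $2$ preserves them: apply the inequality to the untruncated labels of $S$, and use $2\kappa\ge1$ for the others. □

By convexity, $\hat v_t\in\mathcal Q$. It remains to bound $\hat W=\hat W_{T+1}$.

We use two elementary facts. First, if $W_1=1$ and $0\le W_{t+1}-W_t\le2$, then $\sqrt{W_{t+1}}+\sqrt{W_t}\le3\sqrt{W_t}$. Hence

$$\sum_{t\le T}\frac{W_{t+1}-W_t}{\sqrt{W_t}}\le3\sqrt{W_{T+1}}.\tag{10}$$

Second, for nonnegative numbers,

$$z\le\alpha+\lambda\sqrt z\quad\Longrightarrow\quad z\le\alpha+\lambda\sqrt\alpha+\lambda^2.\tag{11}$$

**Choice of expert.** Replace $D$ by the power of two in $(D,2D]$. This increases $C$ and $C'$ by a factor of at most $4$. Define

$$G=\begin{cases}1+\Lambda(D^2+L)/K,&n\ge3,\\ 1+\Lambda(D^2)/2,&n=2.\end{cases}$$

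Then $D^2G\le2C$. Consider the expert $(D,\gamma)$ with $\sqrt G<\gamma\le2\sqrt G$, and write $W=W_{T+1}$. We show that

$$W\le L+c\big(C+D\sqrt{GL}\big).\tag{12}$$

If the expert never wakes, then $W\le1+D\gamma\le cC$. So assume that it wakes.

**Telescoping.** Lowering the rate of the main layer leaves $k$ unchanged and does not increase $\Phi_\beta$. It therefore does not decrease $V_H$, and it raises $\tau$. Hence it does not decrease $\Psi$. New layers start with potential zero.

It follows that the sum of $\Delta_{t,y_t}$ over awake rounds is at most the sum of the final potentials. Each example is shared among the layers with total weight at most one, so $\sum_iH_i(u)\le L$. By Lemma 1,

$$\sum_t\Delta_{t,y_t}\le L+P,\qquad P=\sum_{\text{layers}}\Big[\frac{2D^2}a+\frac{2D^2}b\Lambda\Big(\frac{D^2}{a\tau}\Big)\Big],$$

with the parameters of round $T$.

By (4), $v_{t,y_t}\le\Delta_{t,y_t}+16a_tv_{t,y_t}$. Using $a_t\le D\gamma/\sqrt{W_t}$ and (10), we get

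$$W\le1+D\gamma+48D\gamma\sqrt W+L+P.\tag{13}$$

**Bounding $P$.** If $n=2$, there is one layer, with $b=2a_T$, so $P=2D^2G/a_T$.

Now let $n=K\ge3$. The rates are distinct numbers of the form $2^ia_T$ with $i\ge0$. Every layer has $a\tau\le A^2Ka^2$; for the main layer this follows from $a\ge a_*>1/(24K^2)$. Auxiliary layers have $1/b=1/(Ka)$, while the main layer has $1/b\le8+1/(Ka)$ and $a\tau=1$. With $z=D^2/a_T^2$, inequality (2) gives

$$P\le16C+\sum_{i\ge0}\frac{2D^2}{2^ia_T}\Big(1+\frac{\Lambda(z)+\ln(A^2K4^i)}K\Big)\le16C+cD\sqrt z\Big(1+\frac{\Lambda(z)}K\Big),$$

since $\ln(A^2K)/K$ is bounded by an absolute constant.

By (2) again, $\Lambda(z)\le\Lambda(D^2+L)+\big(\ln\frac{D^2+L}z\big)_+$. Also $\sqrt z\,\big(\ln\frac{D^2+L}z\big)_+\le\sqrt{D^2+L}$. Thus, for either value of $n$,

$$P\le c\big(C+D^2G/a_T+D\sqrt L\big).$$

Finally, $1/a_T\le32+2\sqrt W/(D\gamma)$. Substituting in (13) gives

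$$W\le L+c\big(C+D\sqrt L+D\sqrt{GW}\big),$$

and (11) proves (12).

**Aggregation.** Consider the potential

$$-\tau\ln\sum_{(D',\gamma')}(D'\gamma')^{-1}\exp\big(-W_t^{D',\gamma'}/\tau\big),\qquad\tau=\sqrt{\hat W_t}.$$

The prior weights sum to one, so the potential starts at $1$ and is nondecreasing in $\tau$. Since $1-e^{-z}\ge z-z^2/2$ for $z\ge0$ and charges lie in $[0,2]$, round $t$ increases it by at least $\hat v_{t,y_t}\big(1-1/\sqrt{\hat W_t}\big)$. Its final value is at most $W+\sqrt{\hat W}\ln(D\gamma)$. By (10),

$$\hat W\le W+\big(3+\ln(D\gamma)\big)\sqrt{\hat W}\le W+cD\sqrt{G\hat W}.$$

Together, (11) and (12) give $\hat W\le L+c(C+D\sqrt{GL})$.

The randomized rule has $\mathbb EM\le(1-1/K)\hat W$, and the deterministic rule has $M\le\hat W$. Since $D^2G=C'$ for $n\ge3$ and $D^2G\le2C$ for $n=2$, all three parts follow. □

### A.3. Proof of Proposition 1

We use the following consequence of [18]. Let $f$ be a convex function on a $k$-dimensional simplex, with values in $[0,B]$, given by an evaluation oracle. Then $\int e^{-f}$ can be estimated to relative error $\epsilon$, with failure probability $\delta$, in time polynomial in $k,B,1/\epsilon$ and $\ln(1/\delta)$.

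In round $t$ there are $O(\ln^2t)$ awake experts, each with $D\le t$ and $O(\ln t)$ layers. All layer parameters and their inverses are polynomially bounded. The sleeping experts all have $W_t=t$ and can be merged.

The ellipsoid method evaluates (5) to exponential accuracy in polynomial time, and $0\le V_H\le t$. Hence $\Psi$ can be estimated to any inverse-polynomial additive accuracy.

On the domain of $\Phi_\beta^*$ the loss is at most $3D$, so each summand of (3) is $3D$-Lipschitz in $\eta_i$. We may therefore restrict the weights to a grid of inverse-polynomial mesh and maximize by dynamic programming.

With probability at least $1-t^{-2}$, this yields for every awake expert and every $y$ an estimate in $[\Delta_{t,y},\Delta_{t,y}+t^{-2}]$, together with weights attaining at least $\Delta_{t,y}-t^{-2}$. Overestimation preserves Lemma 5, and these errors add at most $2\sum_tt^{-2}\le4$ to (13).

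We always truncate charges to $[0,2]$, and predict arbitrarily if the prediction rule is infeasible. A failed round then costs at most one mistake and adds at most $2$ to (13). The final bound grows by at most a constant times the number of failed rounds, whose expectation is below $2$. □

### A.4. Proof of Theorem 2

For real $r\ge1$, let

$$m(r)=\max\Big\{1,\ \Big\lfloor\min\Big\{q,\ \log_2\frac F{64r}\Big\}\Big\rfloor\Big\}.$$

This function is nonincreasing, and $\Lambda(r)/10\le m(r)\le2\Lambda(r)$.

In the next lemma $w$ has one vector per kernel, and $w\cdot x=\sum_jw^j\cdot x^j$. The proof uses the duality between shattering and lower $\ell_1$ estimates [19], together with a Kashin-type embedding.

**Lemma 6.** *For integers $r\ge1$ and $1\le m\le m(r)$, there are instances $x_1,\dots,x_{mr}$ such that every $f\in[-1,1]^{mr}$ equals $(w\cdot x_i)_i$ for some $w$ with $|w|_p\le16\sqrt r$.*

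*Proof.* For $m=1$, take $x_i^j=e_i$ and $w^j=f/F$. Now let $m\ge2$, so that $m\le q$ and $64r2^m\le F$.

There are sign vectors $\xi_1,\dots,\xi_{64r}\in\{\pm1\}^r$ with

$$\operatorname{avg}_i|\xi_i\cdot z|\ge\|z\|_2/4\qquad\text{for all }z\in\mathbb R^r.$$

Indeed, for random signs Khintchine's inequality gives $\mathbb E|\xi\cdot z|\ge\|z\|_2/\sqrt3$. By symmetrization and contraction, the expected largest downward deviation of the average over the unit ball is at most $2\sqrt{r/(64r)}=1/4$.

Index instances by $(g,l)\in[m]\times[r]$. For each $(i,\sigma)\in[64r]\times\{\pm1\}^m$, create a scalar feature with value $\sigma_g\xi_{i,l}$ on instance $(g,l)$. Repeat all features equally often, so as to fill at least half of the $F$ kernels, and set the remaining kernels to zero.

For $z=(z_1,\dots,z_m)\in(\mathbb R^r)^m$, keeping only the best $\sigma$ for each $i$ gives

$$F^{-1/q}\Big\|\sum_{g,l}z_{g,l}x_{g,l}\Big\|_{2,q}\ge2^{-(m+1)/q}\operatorname{avg}_i\sum_g|\xi_i\cdot z_g|\ge\frac1{16}\sum_g\|z_g\|_2\ge\frac{\|z\|_1}{16\sqrt r}.$$

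So the compact convex set $\{(w\cdot x_i)_i:|w|_p\le16\sqrt r\}$ has support function at least $\|z\|_1$. It therefore contains the cube. □

**Reduction.** Let $\kappa_0=1$ in part (c), and $\kappa_0=1-1/K$ otherwise. Let $E$ be the learner's worst-case expected number of mistakes over admissible sequences, minus $\kappa_0L$.

A *block* with label set $S$ and gain $\Gamma$ is a rule that chooses $T\le L+\Gamma$ instances, each depending on the previous labels. We require that every labeling from $S$ admit a competitor with $|u|_p\le D$ and loss at most $T-\Gamma$. We follow the block with $\lfloor L-T+\Gamma\rfloor$ zero instances, each of which has loss one. The resulting sequence is admissible.

If $|S|\ge2$, a deterministic learner can be made to err in every round. Against a randomized learner, draw labels uniformly from $S$ inside the block, and uniformly from all labels afterwards. The expected number of mistakes is then at least

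$$(1-1/|S|)\,T+\kappa_0(L-T+\Gamma-1).$$

Consequently,

$$E\ge\Gamma/2-1\qquad\text{in part (c), or if }|S|=K,\text{ or if }\Gamma=T.\tag{14}$$

**The term $C$.** Apply Lemma 6 with $r=\lfloor D^2/400\rfloor\ge4$ and $m=m(r)$. This gives $d=mr\ge C/8000$ instances.

Embed an instance $x$ as $\tilde x^j=(x^j,1)/\sqrt2$. Map $w$ to the competitor

$$u_1^j=\big(w^j/\sqrt2,\ \sqrt2/F\big),\qquad u_2^j=\big(-w^j/\sqrt2,\ \sqrt2/F\big),\qquad u^j_y=0\ \ (y\ge3).$$

Then $|u|_p\le|w|_p+2\le16\sqrt r+2\le D$. The first two scores are $1\pm w\cdot x/2$, and the others are zero. When $|w\cdot x|\le1$, labels $1$ and $2$ therefore have losses $1-w\cdot x$ and $1+w\cdot x$. We identify these labels with $+1$ and $-1$.

Presenting each embedded instance once gives a block with $\Gamma=T=d$. By (14), $E\ge d/4\ge1$. Hence $E\ge cC$, and the conclusion of (14) now implies $E\ge\Gamma/4$.

**Parts (b) and (c).** If $L<d$, then $\sqrt{LC}\le cd$ and we are done. Otherwise we combine the repetition argument of [20] with the orthogonal adversary of [21].

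Form $d'=\lfloor d/2\rfloor$ disjoint pairs $(x,x')$ from the $d$ instances, and spend $l=\lfloor L/d'\rfloor$ rounds on each pair. In each such round, present the embedding of $(\alpha_{t,1}x+\alpha_{t,2}x')/\sqrt2$. Here $\alpha_t\in\mathbb R^2$ is a unit vector orthogonal to the running sum $\sum_{i<t}y_i\alpha_i$ for that pair.

Whatever the labels, the final sum has norm $\sqrt l$. By Lemma 6, choose $w$ so that for every pair, $(w\cdot x,w\cdot x')$ is the unit vector along that sum. All presented points then have $|w\cdot x_t|\le1$, and the gain is

$$\Gamma=d'\sqrt{l/2}\ge\sqrt{d'L}/2\ge c\sqrt{LC}.$$

Since (14) applies in part (c) and when $K=2$, both parts follow.

**Part (a).** If $L<C$, then $\sqrt{LC'}\le\sqrt2\,C$ and we are done. Assume $L\ge C$. We give two blocks that use all $K$ labels.

For the first, take $T=\lfloor L\rfloor$ and $x_t^j=e_t$. With $\nu=D/\sqrt L\le1$, let $u^j_y=(\nu/F)\sum_{t:y_t=y}e_t$. Then $|u|_p=\nu\sqrt T\le D$, and the gain is $\nu T\ge D\sqrt L/2$.

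For the second, take $m=m(L)\le2\Lambda(D^2)\le L$ and $r=\lfloor L/m\rfloor$. Since $m\le m(r)$, Lemma 6 provides $mr\le L$ instances. Given their labels, choose for each $\sigma\in\{\pm1\}^K$ a vector $w_\sigma$ with $|w_\sigma|_p\le16\sqrt r$ and $w_\sigma\cdot x_i=\sigma_{y_i}$ for all $i$. With $\sigma$ uniform, set

$$u_y=\nu\,\mathbb E_\sigma[\sigma_yw_\sigma],\qquad\nu=\min\Big\{1,\ \frac D{16\sqrt{Kr}}\Big\}.$$

Then $|u|_p\le16\nu\sqrt{Kr}\le D$ and $s(u,x_i)=\nu e_{y_i}$. The gain is

$$\nu mr\ge\min\Big\{\frac L2,\ \frac D{16}\sqrt{\frac{Lm}{2K}}\Big\}\ge cD\sqrt{\frac{L\,\Lambda(D^2+L)}K},$$

where we used $L\ge\sqrt{LC}$ and $m\ge\Lambda(D^2+L)/10$.

The larger of the two gains is at least $c\sqrt{LC'}$. Together with $E\ge cC$, this proves part (a). □
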